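\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathbb{P}_n}

\title{Sharp efficiency bounds for goodness-of-fit tests\\ for the L\'evy distribution with unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how efficient a test of fit to the L\'evy distribution can be when both location and scale are unknown. Consider a regular family of alternatives with parameter $\theta$ and score $h$, and let $\theta\to0$, $n\theta^2\to\infty$ and $\theta\log n\to\tau\in[0,\infty]$. The smallest level at which any test has a prescribed power is
\[
\exp\Big\{-\frac{n\theta^2}{2}\Big(\|h_\perp\|^2+\Big(h_2-\frac{\sqrt6}{2\tau}\Big)_+^2+o(1)\Big)\Big\},
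\]
where $h_\perp$ is the efficient score and $h_2$ is the coordinate of $h$ along the efficient location score. For $h_2>0$, the Kullback--Leibler bound behind Bahadur efficiency can thus be approached only at levels doubly exponentially small in $1/\theta$. Restricted minimum chi-square tests come arbitrarily close to the optimal exponent. We then study the Laplace transform statistics of Luki\'c and Milo\v sevi\'c, with both parameters estimated by maximum likelihood. Their null tail exponent changes at deviations of order $n^{-1/3}$. As a result, their exact local Bahadur slope is a fixed fraction, less than one, of the approximate slope. This fraction also bounds their local efficiency against the five families of close alternatives used by those authors.

\medskip\noindent\emph{\textbf{MSC Classification 2020}} 62G10, 62G20, 60F10
\end{abstract}

\section{Introduction}

The L\'evy distribution with location $\mu\in\mathbb R$ and scale $\lambda>0$ has the density
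\[
f(x;\lambda,\mu)=\sqrt{\frac{\lambda}{2\pi}}\,(x-\mu)^{-3/2}\exp\Big(-\frac{\lambda}{2(x-\mu)}\Big),\qquad x>\mu .
\]
The location is also the endpoint of the support. The density vanishes there faster than any power, so the Fisher information is finite, as in the regular threshold models of \cite{Smith}. Yet the Kullback--Leibler divergence of one member of the family from another with a larger location is infinite. We study what these two facts together imply for goodness-of-fit (GOF) testing.

For known $\mu$, specific GOF tests were proposed by Bhati and Kattumannil \cite{BK} and by Luki\'c and Milo\v sevi\'c \cite{LM}. The latter authors computed local Bahadur efficiencies, some as high as $0.97$. They left open the adaptation to unknown location, and asked how the choice of estimator affects their tests. A location-invariant test was later constructed in \cite{PJPW}. We do not know of any earlier efficiency bound for this problem.

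Tests are usually compared in the sense of Pitman, of Bahadur \cite{Bahadur,Nikitin}, or in the intermediate sense of Kallenberg \cite{Kallenberg,ILC}. In regular problems these comparisons tend to agree near the null hypothesis, and general conditions for agreement are given in \cite{Wieand,KL}. This is why the approximate Bahadur slope is often used in place of the exact one, although it has long been known that it can mislead \cite{Bahadur}. Exact slopes with estimated parameters were studied for the normal family in \cite{Arcones}. Large deviation bounds for estimation in location families with moving support appear in \cite{Hayashi}.

Our main goal is a lower bound for the level of an arbitrary test with given power. We obtain it, with the sharp exponent, for regular alternatives in the whole range $\theta\to0$, $n\theta^2\to\infty$ (Theorem~\ref{thm:bound}). The exponent moves from the efficient Fisher information to the Kullback--Leibler bound as $\theta\log n$ goes from $0$ to $\infty$, and the ratio of these two values can be arbitrarily large.

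We then ask how much of the bound the tests of \cite{LM} can reach. With maximum likelihood estimates they lose a fixed factor against alternatives with $h_2\le0$ (Theorem~\ref{thm:slopes}). With Lipschitz estimates, such as sample quantiles, they cannot go beyond the efficient Fisher information, provided that they respond to the alternative at first order. They then fall short against alternatives with $h_2>0$ (Theorem~\ref{thm:lip}). Our lower bounds use the classical change of measure behind the Bahadur--Raghavachari inequality \cite{Rag}. The threshold $n^{-1/3}$ in Theorem~\ref{thm:tail} is the one found by Nagaev \cite{Nagaev} for averages of variables with tails $e^{-c\sqrt y}$. Here it appears for bounded statistics, whose tail exponent is quadratic on both sides of it.

Section~\ref{sec:2} recalls the statistics of \cite{LM}. Section~\ref{sec:3} introduces tests with unknown location and gives their null tails. The efficiency results are in Section~\ref{sec:4} and examples are in Section~\ref{sec:5}. The proofs of the lemmas and theorems are collected in Appendix~A.

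We write $F_0$ and $f_0$ for the distribution function (df) and the density with $(\mu,\lambda)=(0,1)$, and $P_0,E_0$ for the corresponding probability and expectation. The empirical df of $X_1,\dots,X_n$ is $F_n$, the minimum is $X_{(1)}$, and $\Pn q=n^{-1}\sum_i q(X_i)$. Throughout, $u=1/x$. Under $F_0$ this variable has the $\chi^2_1$ distribution, with moments $1,3,15,105$.

\section{On the Luki\'c--Milo\v sevi\'c test statistics}\label{sec:2}

For a df $G$ on $(0,\infty)$ with Laplace transform $L_G$, put $\Delta_G(t)=L_G(t)-L_G(t/4)^2$. Since $L_{F_0}(t)=e^{-\sqrt{2t}}$, we have $\Delta_{F_0}=0$. The statistics of \cite{LM} are
\begin{equation}\label{eq:JR}
J_{n,a}=\sup_{t>0}w_a(t)\,|\Delta_{\hat F_n}(t)|,\qquad
R_{n,a}=\int_0^\infty w_a(t)\,\Delta_{\hat F_n}(t)\,dt,\qquad w_a(t)=t^{3/2}e^{-at},
\end{equation}
where $a>0$ and $\hat F_n$ is the empirical df of the standardized sample. Large values of $J_{n,a}$ and $|R_{n,a}|$ are significant.

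Let $H$ be the space of centred functions in $L^2(F_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The functions
\[
e_1=\frac{1-u}{\sqrt2},\qquad e_2=-\frac{u^2-6u+3}{\sqrt{24}}
\]
are orthonormal in $H$. The scale and location scores at $F_0$ are
\begin{equation}\label{eq:scores}
\ell_\lambda=\frac{1-u}{2}=\frac{e_1}{\sqrt2},\qquad \ell_\mu=\frac{3u-u^2}{2}=\sqrt6\,e_2+3\ell_\lambda .
\end{equation}
For $v\in H$ we write $v_j=\langle v,e_j\rangle$, $v_\perp=v-v_1e_1-v_2e_2$ and $D_v(x)=\int_{-\infty}^xv\,dF_0$.

Our class $\mathcal G$ of \emph{regular alternatives} consists of the families of densities on $(0,\infty)$, defined for small $\theta>0$, of the form
\[
g(x;\theta)=f_0(x)e^{\theta\psi_\theta(x)},\qquad |\psi_\theta(x)|\le C(1+1/x),\qquad \psi_\theta\to h\ \text{pointwise as }\theta\to0 .
\]
The function $h\in H$ is the score, $G_\theta$ is the df, and $P_\theta$ is the law of the sample. The class contains $f_0(1+\theta h)$ for every bounded $h\in H$. It also contains the five families for which efficiencies are tabulated in \cite{LM} (see Section~\ref{sec:5}).

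The influence functions of $\Delta_G(t)$ and of $R_{n,a}$ at $F_0$ are
\[
k_t(x)=e^{-tx}-2e^{-\sqrt{t/2}}e^{-tx/4}+e^{-\sqrt{2t}},\qquad k=\int_0^\infty w_a(t)k_t\,dt .
\]
In this notation, the results of \cite{LM} for known location are as follows. Twice the Kullback--Leibler distance to the null family is asymptotically $\theta^2(\|h_\perp\|^2+h_2^2)$. The local slope of $R_{n,a}$ is $\theta^2\langle k,h\rangle^2/\|k\|^2$, and the approximate slope of $J_{n,a}$ is of the same type.

\section{Tests with unknown location}\label{sec:3}

For $\mu<X_{(1)}$ let $A_j(\mu)=n^{-1}\sum_i(X_i-\mu)^{-j}$ and $S(\mu)=3A_1(\mu)^2-A_2(\mu)$.

\begin{lemma}\label{lem:mle}
For $n\ge4$ distinct observations, the maximum likelihood estimate (MLE) $(\hat\mu,\hat\lambda)$ exists and is unique. The function $S$ is positive on $(-\infty,\hat\mu)$ and negative on $(\hat\mu,X_{(1)})$. Moreover, $\hat\lambda=1/A_1(\hat\mu)$ and
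\begin{equation}\label{eq:lip}
|\hat\lambda-1/A_1(\mu)|\le3(\hat\mu-\mu),\qquad\mu\le\hat\mu .
\end{equation}
\end{lemma}

From now on, $Y_i=(X_i-\hat\mu)/\hat\lambda$ and $\hat F_n(x)=F_n(\hat\mu+\hat\lambda x)$. Let $\Phi$ be a nonnegative functional of dfs on $(0,\infty)$, continuous in the supremum norm, such that
\begin{equation}\label{eq:Phi}
\Phi(G)=N(G-F_0)+o(\|G-F_0\|_\infty)
\end{equation}
for a seminorm $N\le C\|\cdot\|_\infty$ on bounded measurable functions. Put $\nu(v)=N(D_v)$ and
\[
\sigma_1=\sup\{\nu(v):\|v\|\le1,\ v_1=0\},\qquad
\sigma_2=\sup\{\nu(v):\|v\|\le1,\ v_1=v_2=0\}.
\]
If $\sigma_2>0$, we call $T_n=\Phi(\hat F_n)$ a \emph{plug-in statistic}. Its null distribution does not depend on $(\mu,\lambda)$. The Kolmogorov--Smirnov statistic and the square root of the Cram\'er--von Mises statistic are examples. So are the statistics \eqref{eq:JR}.

\begin{lemma}\label{lem:JR}
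For every $a>0$, both $|R_{n,a}|$ and $J_{n,a}$ are plug-in statistics with $0<\sigma_2<\sigma_1$. For $|R_{n,a}|$,
\[
\nu(v)=|\langle k,v\rangle|,\qquad\sigma_1^2=\|k\|^2,\qquad
\sigma_2^2=\|k\|^2-\frac1{24}\Big(\int_0^\infty t^{5/2}e^{-at-\sqrt{2t}}\,dt\Big)^2 .
\]
For $J_{n,a}$, we have $\nu(v)=\sup_tw_a(t)|\langle k_t,v\rangle|$ and
\[
\sigma_1^2=\max_{t>0}w_a(t)^2\|k_t\|^2,\qquad
\sigma_2^2=\max_{t>0}w_a(t)^2\Big(\|k_t\|^2-\frac{t^2e^{-2\sqrt{2t}}}{24}\Big).
\]
\end{lemma}

The tail of the limiting null distribution of $\sqrt n\,T_n$ is governed by $\sigma_2$. The next theorem shows how far this remains true of the statistic itself.

\begin{theorem}\label{thm:tail}
Let $T_n$ be a plug-in statistic, and let $0<\eps=\eps_n\to0$ with $n\eps^2\to\infty$. Then
\[
-\frac{2\log P_0(T_n\ge\eps)}{n\eps^2}\longrightarrow
\begin{cases}\sigma_2^{-2},&\text{if }n\eps^3\to0,\\[2pt] \sigma_1^{-2},&\text{if }n\eps^3\to\infty.\end{cases}
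\]
\end{theorem}

The reason is that one observation below $\delta$ forces $\hat\mu<\delta$, and its probability is about $e^{-1/(2\delta)}$. When $n\eps^3\to\infty$, we can take $\delta=o(\eps)$ at a cost that is negligible on the scale $n\eps^2$. The estimate then cannot follow a deviation of the remaining sample towards a larger location.

We need one more class of tests. For $r\ge3$, divide $(0,\infty)$ into consecutive intervals $I_1,\dots,I_r$ of $F_0$-probability $1/r$. Let $n_j(\mu,\lambda)$ be the number of indices $i$ with $(X_i-\mu)/\lambda\in I_j$, and put
\[
Q_{n,r}=\inf_{\mu<X_{(1)},\ \lambda>0}\Big(r\sum_{j=1}^r\Big(\frac{n_j(\mu,\lambda)}{n}-\frac1r\Big)^2\Big)^{1/2}.
\]
This is a minimum chi-square statistic in which the location is restricted by the sample minimum. It is location and scale invariant.

\section{Asymptotic efficiency}\label{sec:4}

Fix a power $\beta\in(0,1)$. The level of a test is the supremum of its rejection probability over all $(\mu,\lambda)$. Let $\alpha_n^*(\theta)$ be the infimum of the levels of all tests with power at least $\beta$ at $G_\theta$. These tests may be randomized and may depend on the alternative.

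For a statistic $T_n$, let $\alpha_n(T,\theta)$ be the level of the test $\{T_n\ge t\}$, where $t$ is the largest number with $P_\theta(T_n\ge t)\ge\beta$. Put
\[
c_n(T,\theta)=-\frac2n\log\alpha_n(T,\theta).
\]
For fixed $\theta$, the upper and lower limits of $c_n(T,\theta)$ as $n\to\infty$ are denoted by $c_T^+(\theta)$ and $c_T^-(\theta)$. Both equal the exact Bahadur slope whenever it exists. The approximate slope is $c_T^*(\theta)=a_T\,b_T(\theta)^2$, where $b_T(\theta)$ is the limit of $T_n$ in $P_\theta$-probability and the limiting null law of $\sqrt n\,T_n$ has tail $\exp\{-(a_T+o(1))t^2/2\}$. Finally,
\[
K(\theta)=\inf_{\mu,\lambda}\int_0^\infty g(x;\theta)\log\frac{g(x;\theta)}{f(x;\lambda,\mu)}\,dx .
\]

We also let $\theta$ vary with $n$, in such a way that
\begin{equation}\label{eq:regime}
\theta\to0,\qquad n\theta^2\to\infty,\qquad\theta\log n\to\tau\in[0,\infty].
\end{equation}
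Here $n$ may run through a subsequence, so the last condition is no restriction. With $1/0=\infty$ and $1/\infty=0$, define
\[
h^{[\tau]}=h_\perp+\Big(h_2-\frac{\sqrt6}{2\tau}\Big)_+e_2 .
\]
In particular, $h^{[0]}=h_\perp$ and $h^{[\infty]}=h_\perp+(h_2)_+e_2$. Our main result follows.

\begin{theorem}\label{thm:bound}
Let $g\in\mathcal G$ have score $h$.
\begin{enumerate}
\item[(i)] Under \eqref{eq:regime},
\[
-\frac{2\log\alpha_n^*(\theta)}{n\theta^2}\longrightarrow\|h^{[\tau]}\|^2=\|h_\perp\|^2+\Big(h_2-\frac{\sqrt6}{2\tau}\Big)_+^2 .
\]
\item[(ii)] For each $\eta>0$ there is $r_0$, depending only on $h$ and $\eta$, such that for every fixed $r\ge r_0$ and every sequence satisfying \eqref{eq:regime},
\[
\liminf\theta^{-2}c_n(Q_r,\theta)\ge(1-\eta)\|h^{[\tau]}\|^2 .
\]
\item[(iii)] As $\theta\to0$, $\ 2K(\theta)=\|h^{[\infty]}\|^2\theta^2+o(\theta^2)$.
\end{enumerate}
\end{theorem}

When $h_2>0$, the L\'evy law that best imitates $G_\theta$ has location about $\theta h_2/\sqrt6$. The Kullback--Leibler divergence excludes this law outright. The data exclude it only when the sample minimum, which is about $1/(2\log n)$, falls below its location.

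\begin{corollary}\label{cor:size}
Let $g\in\mathcal G$, and let $n^*(\alpha,\theta)$ be the least sample size for which some test of level at most $\alpha$ has power at least $\beta$ at $G_\theta$. If $\alpha\to0$, $\theta\to0$, $\theta\log\log(1/\alpha)\to\tau$ and $h^{[\tau]}\ne0$, then
\[
n^*(\alpha,\theta)\sim\frac{2\log(1/\alpha)}{\theta^2\|h^{[\tau]}\|^2}.
\]
\end{corollary}
\begin{proof}
For each $c>0$, the sample size $n=\lceil c\,\theta^{-2}\log(1/\alpha)\rceil$ satisfies \eqref{eq:regime}. Apply Theorem~\ref{thm:bound}(i) with $c$ on either side of $2/\|h^{[\tau]}\|^2$, and note that $\alpha^*_n(\theta)$ is nonincreasing in $n$.
\end{proof}

Next we give the slopes of the plug-in statistics.

\begin{theorem}\label{thm:slopes}
Let $T_n$ be a plug-in statistic and let $g\in\mathcal G$. Under \eqref{eq:regime},
\begin{equation}\label{eq:slopes}
\theta^{-2}c_n(T,\theta)\longrightarrow
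\begin{cases}\nu(h_\perp)^2/\sigma_2^2,&\text{if }n\theta^3\to0,\\[2pt] \nu(h^{[\tau]})^2/\sigma_1^2,&\text{if }n\theta^3\to\infty.\end{cases}
\end{equation}
As $\theta\to0$, the Bahadur slopes satisfy
\[
c_T^\pm(\theta)=\frac{\nu(h^{[\infty]})^2}{\sigma_1^2}\,\theta^2+o(\theta^2),\qquad
c_T^*(\theta)=\frac{\nu(h^{[\infty]})^2}{\sigma_2^2}\,\theta^2+o(\theta^2).
\]
In particular, if $h_2\le0$ and $h_\perp\neq0$, the local Bahadur efficiency obeys
\begin{equation}\label{eq:ceiling}
\lim_{\theta\to0}\frac{c_T^\pm(\theta)}{2K(\theta)}=\frac{\nu(h_\perp)^2}{\sigma_1^2\|h_\perp\|^2}\le\frac{\sigma_2^2}{\sigma_1^2}.
\end{equation}
\end{theorem}

The loss in \eqref{eq:ceiling} comes from the sensitivity of $\hat\mu$ to a single observation. One might therefore prefer more stable estimates. They have a different cost, as the following result in the spirit of \cite{KL} shows.

\begin{theorem}\label{thm:lip}
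Let $g\in\mathcal G$ and $T_n=\Psi(F_n)$, where $\Psi$ is a functional of dfs on $\mathbb R$. Suppose that $\Psi(G_\theta)=b\theta+o(\theta)$ with $b>0$. Suppose also that there are constants $C,c>0$ such that
\[
|\Psi(G)-\Psi(G_\theta)|\le C\|G-G_\theta\|_\infty\qquad\text{whenever }\ \theta+\|G-G_\theta\|_\infty\le c .
\]
Then $\limsup\theta^{-2}c_n(T,\theta)\le\|h_\perp\|^2$ under \eqref{eq:regime}, and $c_T^+(\theta)\le\|h_\perp\|^2\theta^2+o(\theta^2)$.
\end{theorem}

The Lipschitz condition holds for $J_{n,a}$ and $|R_{n,a}|$ if $(\mu,\lambda)$ is fitted to two sample quantiles and negative standardized values are replaced by zero. Indeed, uniformly for small $\theta$, the density $g(x;\theta)$ is bounded below near those quantiles and $(1+x)g(x;\theta)$ is bounded above.

\section{Examples}\label{sec:5}

\paragraph{The alternatives of \cite{LM}.}
The families denoted there by $g_1^{[10]},g_2,g_3^{[3]},g_4,g_5$ have the scores
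\[
\sqrt{10}\,e^{-9u/2}-1,\qquad1+\log F_0,\qquad3F_0^2-1,\qquad2F_0-1,\qquad-\pi\cos(\pi F_0).
\]
Each is a convex, non-affine function of $u$. For the first this is clear. For the next three it holds because $F_0(1/u)$, the tail integral of the log-convex $\chi^2_1$ density, is log-convex. For the last, put $y=1-F_0(1/u)$, which is a concave function of $\sqrt u$ vanishing at zero. Then
\[
\frac{dh}{du}=-\pi^2\cdot\frac{\sin\pi y}{y}\cdot\frac{y}{\sqrt u}\cdot\frac{e^{-u/2}}{\sqrt{2\pi}},
\]
and the last three factors are positive and decreasing.

Subtract from $h$ the affine function of $u$ that agrees with it at the two zeros of $e_2$. This does not change $\langle h,e_2\rangle$, and the difference has the sign of $-e_2$. Hence $h_2<0$, and the bound \eqref{eq:ceiling} applies to all five families. Its values for $R_{n,a}$ are given in Table~\ref{tab}. For this statistic the bound is attained at $h=k$, since $\langle k,e_2\rangle<0$ by \eqref{eq:ke2} below.

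\begin{table}[htbp]
\centering
\caption{The bound \eqref{eq:ceiling} for $|R_{n,a}|$. The numerical values of $\sigma_1^2$ are taken from \cite[Table 1]{LM}.}
\label{tab}
\begin{tabular}{@{}llllll@{}}
\toprule
$a$&0.2&0.5&1&2&5\\ \midrule
$\sigma_1^2$&4.588&0.2672&0.02069&$1.195\cdot10^{-3}$&$1.925\cdot10^{-5}$\\
$\sigma_1^2-\sigma_2^2$&3.10&0.103&0.00437&$1.22\cdot10^{-4}$&$6.59\cdot10^{-7}$\\
$\sigma_2^2/\sigma_1^2$&0.32&0.61&0.79&0.90&0.97\\ \bottomrule
\end{tabular}
\end{table}

\paragraph{One test with three different slopes.}
Take $|R_{n,a}|$ and the alternative $f_0(1-\theta k)$, for which $h_2>0$. By \eqref{eq:slopes}, the limit of $\theta^{-2}c_n$ is
\[
\sigma_2^2\ \text{ if }n^{-1/2}\ll\theta\ll n^{-1/3},\qquad
\frac{\sigma_2^4}{\sigma_1^2}\ \text{ if }n^{-1/3}\ll\theta\ll\frac1{\log n},\qquad
\sigma_1^2\ \text{ if }\frac1{\log n}\ll\theta\ll1 .
\]
The test is optimal in the first and third ranges, and has efficiency $\sigma_2^2/\sigma_1^2$ in the second. Moreover, $c^*_T(\theta)/(2K(\theta))\to\sigma_1^2/\sigma_2^2>1$. For $a=0.2$, the usual approximate calculation would report an efficiency of about $3.1$.

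\paragraph{The size of the gap in Theorem~\ref{thm:bound}.}
Let $g(x;\theta)=(1+\theta)f_0(x)-\theta f(x;\lambda,0)$ with $\lambda>1$. This is the mixture alternative of \cite{LM} with the sign of $\theta$ reversed. With $p=1-1/\lambda$, direct integration gives
\[
\|h\|^2=(1-p^2)^{-1/2}-1,\qquad h_1^2=p^2/2,\qquad h_2=\sqrt{3/8}\,p^2 .
\]
For $\lambda=2$, the optimal exponent equals $\|h_\perp\|^2\approx0.0063$ for $\tau\le8$. It then increases to the Kullback--Leibler value $\|h^{[\infty]}\|^2\approx0.0297$. As $\lambda\downarrow1$, the ratio $\|h^{[\infty]}\|^2/\|h_\perp\|^2\sim6/(5p^2)$ tends to infinity.

\section{Concluding remarks}

We have found the best level exponent for testing fit to the two-parameter L\'evy family against regular close alternatives. Restricted minimum chi-square tests approach it, while the natural extensions of the tests in \cite{LM} miss it against explicit alternatives. With unknown location, approximate Bahadur slopes cannot replace exact ones, even locally.

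Two questions are not settled here. We have not determined the exponent in Theorem~\ref{thm:tail} when $n\eps^3$ has a finite positive limit. Also, we have shown that $c_T^+(\theta)$ and $c_T^-(\theta)$ agree up to $o(\theta^2)$, which is all that local efficiency requires, but not that they are equal at a fixed $\theta$.

\section*{Appendix A -- Proofs}

The letter $C$ denotes constants that may change from line to line. We use the elementary facts $F_0(x)\le e^{-1/(2x)}$ and $x\log F_0(x)\to-1/2$ as $x\downarrow0$. We also use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality $P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ for a sample from $F$ \cite{Massart}.

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
For fixed $\mu<X_{(1)}$, the likelihood is maximized only at $\lambda=1/A_1(\mu)$. Since $A_j'=jA_{j+1}$, the profile log-likelihood has derivative $nS/(2A_1)$. By the Cauchy--Schwarz inequality,
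\[
(A_2/A_1^2)'=2(A_1A_3-A_2^2)/A_1^3>0 .
\]
The ratio $A_2/A_1^2$ tends to $1$ as $\mu\to-\infty$ and to $n>3$ as $\mu\uparrow X_{(1)}$. So it crosses the value $3$ exactly once, and the crossing point is $\hat\mu$. On $(-\infty,\hat\mu]$ we have $|(1/A_1)'|=A_2/A_1^2\le3$, which gives \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:JR}]
For bounded $D$ put $L_D(t)=t\int_0^\infty e^{-tx}D(x)\,dx$, so that $|L_D|\le\|D\|_\infty$. With $D=G-F_0$,
\[
\Delta_G(t)=L_D(t)-2e^{-\sqrt{t/2}}L_D(t/4)-L_D(t/4)^2 .
\]
Since $w_a$ is bounded and integrable, continuity and \eqref{eq:Phi} follow. At $D=D_v$ the linear part equals $\langle k_t,v\rangle$, which identifies $\nu$.

Under $f(\cdot;\lambda,\mu)$, the mean of $e^{-tx}$ is $e^{-t\mu-\sqrt{2\lambda t}}$. Differentiating the mean of $k_t$ with respect to the parameters gives $\langle k_t,\ell_\lambda\rangle=0$ and $\langle k_t,\ell_\mu\rangle=-te^{-\sqrt{2t}}/2$. By \eqref{eq:scores},
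\begin{equation}\label{eq:ke2}
\langle k_t,e_1\rangle=0,\qquad\langle k_t,e_2\rangle=-te^{-\sqrt{2t}}/\sqrt{24}<0 .
\end{equation}
This gives the formulas for $\sigma_1$ and $\sigma_2$. The maxima are attained because $w_a$ vanishes at $0$ and $\infty$, and so $\sigma_2<\sigma_1$. The functions $k_t$ and $k$ are bounded and nonzero. Hence they are not multiples of $e_2$, and $\sigma_2>0$.
\end{proof}

The proofs of the theorems rest on three more lemmas. The first is deterministic.

\begin{lemma}\label{lem:det}
Let $\eps\to0$. Consider a sequence of samples of distinct positive numbers such that $(F_n-F_0)/\eps\to D$ uniformly, where $D$ is continuous and vanishes at $\pm\infty$.
\begin{enumerate}
\item[(i)] If $\mu/\eps\to m$ and $(\lambda-1)/\eps\to s$, with $m,s$ finite, then $(F_n(\mu+\lambda\,\cdot)-F_0)/\eps\to D-D_{m\ell_\mu+s\ell_\lambda}$ uniformly.
\item[(ii)] Suppose that, for some real $v_1,v_2$ and some $c\in[0,\infty]$,
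\begin{equation}\label{eq:hyp}
\Pn e_j/\eps\to v_j\ \ (j=1,2),\qquad\Pn u^3\to15,\qquad\eps\,\Pn u^4\to0,\qquad X_{(1)}/\eps\to c .
\end{equation}
Then $(\hat F_n-F_0)/\eps\to D-v_1D_{e_1}-\min(v_2,\sqrt6\,c)D_{e_2}$ uniformly.
\end{enumerate}
In particular, if in (ii) $D=D_v$ and $v_j=\langle v,e_j\rangle$, then every plug-in statistic satisfies
\begin{equation}\label{eq:Tlim}
T_n/\eps\to\nu\big(v_\perp+(v_2-\sqrt6\,c)_+e_2\big).
\end{equation}
\end{lemma}

\begin{proof}
(i) We have $D(\mu+\lambda x)\to D(x)$ uniformly. The functions $(1+|x|)f_0$ and $(1+x^2)f_0'$ are bounded on $\mathbb R$. Hence, by Taylor's formula, $(F_0(\mu+\lambda x)-F_0(x))/\eps\to(m+sx)f_0(x)$ uniformly. This limit equals $-D_{m\ell_\mu+s\ell_\lambda}(x)$.

(ii) Fix a real $m'<c$ and put $\mu=m'\eps$. There is $\eta>0$ such that eventually $X_i-\mu\ge\eta X_i$ for all $i$. Therefore
\[
A_1(\mu)=\Pn u+\mu\Pn u^2+O(\eps^2\Pn u^3),\qquad A_2(\mu)=\Pn u^2+2\mu\Pn u^3+O(\eps^2\Pn u^4).
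\]
By \eqref{eq:hyp}, $\Pn u=1-\sqrt2v_1\eps+o(\eps)$ and $\Pn u^2-6\Pn u+3=-\sqrt{24}\,v_2\eps+o(\eps)$. Since $3A_1(\mu)^2=6A_1(\mu)-3+O(\eps^2)$, we obtain
\[
\frac1{A_1(m'\eps)}=1+(\sqrt2v_1-3m')\eps+o(\eps),\qquad S(m'\eps)=12\Big(\frac{v_2}{\sqrt6}-m'\Big)\eps+o(\eps).
\]
Let $m=\min(v_2/\sqrt6,c)$. By Lemma~\ref{lem:mle}, eventually $\hat\mu>m'\eps$ for each $m'<m$. If $m<c$, then eventually $\hat\mu<m'\eps$ for each $m'\in(m,c)$. If $m=c$, we use $\hat\mu<X_{(1)}$ instead. In both cases $\hat\mu/\eps\to m$.

Applying \eqref{eq:lip} at $m'\eps$ and letting $m'\uparrow m$ gives $(\hat\lambda-1)/\eps\to s=\sqrt2v_1-3m$. By \eqref{eq:scores}, $m\ell_\mu+s\ell_\lambda=v_1e_1+\sqrt6\,me_2$, and (i) applies. Finally, \eqref{eq:Tlim} follows from \eqref{eq:Phi}.
\end{proof}

If the hypotheses of Lemma~\ref{lem:det} hold in probability, so do its conclusions. To see this, apply it to arbitrary samples from events of probability tending to one on which the hypotheses hold uniformly.

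\begin{lemma}\label{lem:alt}
Let $g\in\mathcal G$ and assume \eqref{eq:regime}. Under $P_\theta$ the following hold.
\begin{enumerate}
\item[(i)] The hypotheses of Lemma~\ref{lem:det}(ii) hold in probability with $\eps=\theta$, $D=D_h$, $v_j=h_j$ and $c=1/(2\tau)$. Hence $T_n/\theta\to\nu(h^{[\tau]})$ in probability for every plug-in statistic.
\item[(ii)] Let $s\in\mathbb R$, let $m\le0$ or $m<1/(2\tau)$, and put $z=m\ell_\mu+s\ell_\lambda$. Then
\begin{equation}\label{eq:LR}
\Pn\log\frac{g(\cdot;\theta)}{f(\cdot;1+s\theta,m\theta)}=\frac{\theta^2}{2}\|h-z\|^2+o_P(\theta^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $E_0e^{u/4}<\infty$, dominated convergence gives $\|(g/f_0-1)/\theta-h\|\to0$. With $y=\theta\psi_\theta$, it also gives
\[
E_\theta\log(g/f_0)=E_0(ye^y-e^y+1)=\theta^2\|h\|^2/2+o(\theta^2).
\]
Recall that $n^{-1/2}=o(\theta)$. By the DKW inequality, $(F_n-F_0)/\theta\to D_h$ uniformly in probability. By Chebyshev's inequality, for every polynomial $q$ in $u$,
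\begin{equation}\label{eq:lln}
\Pn q=E_0q+\theta\langle q,h\rangle+o_P(\theta),\qquad\Pn\log(g/f_0)=\theta^2\|h\|^2/2+o_P(\theta^2).
\end{equation}
The bound on $\psi_\theta$ places $G_\theta(x)$ between constant multiples of $F_0(x/(1+2C\theta))$ and $F_0(x/(1-2C\theta))$. Thus $nG_\theta(d/\log n)=n^{1-1/(2d)+o(1)}$ for every $d>0$, and $X_{(1)}\log n\to1/2$ in probability. This proves (i).

For (ii), fix $\eta>0$. Uniformly for bounded $m,s$ and for $x>0$ with $x-m\theta\ge\eta x$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\log\frac{f(x;1+s\theta,m\theta)}{f_0(x)}=\theta z+\frac{\theta^2}{2}\tilde z+O\big(\theta^3(1+u)^4\big),
\qquad\tilde z=m^2\Big(\frac32u^2-u^3\Big)-msu^2-\frac{s^2}2 .
\end{equation}
Here $E_0\tilde z=-\frac{21}2m^2-3ms-\frac12s^2=-\|z\|^2$. By (i), for small enough $\eta$, all observations satisfy $X_i-m\theta\ge\eta X_i$ with probability tending to one. Averaging \eqref{eq:taylor} and using \eqref{eq:lln} gives \eqref{eq:LR}.
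\end{proof}

\begin{lemma}\label{lem:md}
Let $\eps\to0$, $n\eps^2\to\infty$ and $\rho>0$. There are events $E_n$ with
\begin{equation}\label{eq:small}
P_0(E_n^c)\le\exp\{-(\rho^2+o(1))n\eps^2/2\}
\end{equation}
that have the following property. Every sequence of samples chosen from $E_n$, for infinitely many $n$, has a subsequence along which
\[
(F_n-F_0)/\eps\to D_v\ \text{ uniformly},\qquad\Pn e_1/\eps\to v_1,
\]
for some $v\in H$ with $\|v\|\le\rho$. If $n\eps^3\to0$, the events can be chosen so that all of \eqref{eq:hyp} holds along the subsequence, with $c=\infty$.
\end{lemma}

\begin{proof}
Call a sequence of events \emph{small} if its probabilities obey the bound in \eqref{eq:small}. Finite unions of small events are small. Fix $\eta>0$.

\emph{The empirical df.} Let $n_j=n_j(0,1)$, and let $v^{(n)}\in H$ be equal to $(rn_j/n-1)/\eps$ on $I_j$. Then $\eps\|v^{(n)}\|$ is the maximum of $\Pn q$ over the unit vectors $q\in H$ that are constant on each $I_j$. Bernstein's inequality, applied on arbitrarily fine finite nets of this finite-dimensional sphere, gives for fixed $r$
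\begin{equation}\label{eq:chi}
P_0(\|v^{(n)}\|\ge\rho)\le\exp\{-(\rho^2+o(1))n\eps^2/2\}.
\end{equation}
Outside this event, $n_j\le2n/r$ for all $j$ when $n$ is large. On $I_j$, the function $(F_n-F_0)/\eps-D_{v^{(n)}}$ is $n_j/(n\eps)$ times the difference between the empirical and the true conditional df on $I_j$. By the DKW inequality, conditionally on such counts, its supremum norm on $\mathbb R$ exceeds $\eta'$ with probability at most $2r\exp(-r\eta'^2n\eps^2)$. For any $\eta'>0$, this event is small once $r$ is large.

\emph{The moments.} For $j=1,2$, write $u^j=\min(u^j,L)+q_j$. Put $M=\rho^2/\eta$, and choose $L$ so large that $\rho\|q_j\|\le\eta$, that is, $M\|q_j\|\le\rho$. For any function $y$ with $E_0y=0$ and any set $B$,
\begin{equation}\label{eq:mgf}
E_0e^y1_B\le1+E_0|y|1_{B^c}+\tfrac12E_0y^2e^{|y|}1_B .
\end{equation}
Take $y=\pm M\eps(q_j-E_0q_j)$. For $j=1$ let $B=(0,\infty)$. For $j=2$ assume $n\eps^3\to0$ and let $B=\{u\le n^{1/3}\}$. In both cases $|y|\le o(1)(1+u)$ on $B$, and $E_0|y|1_{B^c}=o(1/n)=o(\eps^2)$. Hence the right side of \eqref{eq:mgf} is at most $1+(\rho^2+o(1))\eps^2/2$. By Markov's inequality,
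\[
P_0\big(|\Pn q_j-E_0q_j|>\eta\eps,\ \text{all }X_i\in B\big)\le2\exp\{-M\eta n\eps^2+(\rho^2+o(1))n\eps^2/2\},
\]
so this event is small.

Suppose that $n\eps^3\to0$, so that $n\eps^2=o(n^{1/3})$. The event $X_{(1)}<n^{-1/3}$ has probability at most $ne^{-n^{1/3}/2}$ and is small. Apply \eqref{eq:mgf} also to $y=\pm t(u^3-15)$, with $t=n^{-2/3}/4$ and $B=\{u\le n^{1/3}\}$. On $B$ we have $|y|\le u/4+15t$, so the right side is $1+O(t^2)$. Thus
\[
P_0\big(|\Pn u^3-15|>\eta,\ X_{(1)}\ge n^{-1/3}\big)\le C\exp(-\eta n^{1/3}/4),
\]
and this event is small as well.

\emph{Conclusion.} Take $\eta'=\eta/L$, with $L\ge1$. As a function of $x$, $\min(u^j,L)$ has total variation $L$. Outside the small events above, integration by parts therefore gives
\[
\Big|\frac{\Pn u^j-E_0u^j}{\eps}-\langle u^j,v^{(n)}\rangle\Big|\le L\eta'+\eta+\rho\|q_j\|\le3\eta .
\]
This holds for $j=1$, and also for $j=2$ if $n\eps^3\to0$. Now let $\eta=\eta_n\to0$ so slowly that the union of the excluded events remains small, and let $E_n$ be its complement.

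Along a subsequence, $v^{(n)}$ converges weakly to some $v$ with $\|v\|\le\rho$. Then $D_{v^{(n)}}\to D_v$ pointwise. The convergence is uniform because $|D_{v^{(n)}}(x)-D_{v^{(n)}}(x')|\le\rho|F_0(x)-F_0(x')|^{1/2}$. Finally, if $n\eps^3\to0$, then on $E_n$ we have $X_{(1)}/\eps\to\infty$ and $\eps\Pn u^4\le\eps n^{1/3}\Pn u^3\to0$.
\end{proof}

We use the change of measure in the following form. Let $\tilde p$ and $p$ be joint densities of the sample, and let $n\theta^2\to\infty$. Suppose that $\log(\tilde p/p)\le(d+o_P(1))n\theta^2/2$ under $\tilde p$, and that a test $\varphi$ has $\int\varphi\tilde p$ bounded away from zero. Restricting the integral to the set where $\log(\tilde p/p)\le(d+\eta)n\theta^2/2$, with $\eta>0$ arbitrary, gives
\begin{equation}\label{eq:com}
\int\varphi\,p\ge\exp\{-(d+o(1))n\theta^2/2\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We bound $P_0(T_n\ge\eps)$ from above and from below in each range.

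\emph{Upper bound for $n\eps^3\to0$.} Take $\rho<1/\sigma_2$ in Lemma~\ref{lem:md}. By \eqref{eq:Tlim}, every sequence of samples from $E_n$ has a subsequence along which $T_n/\eps\to\nu(v_\perp)\le\rho\sigma_2<1$. Hence $\{T_n\ge\eps\}\subset E_n^c$ for large $n$. Let $\rho\uparrow1/\sigma_2$.

\emph{Lower bound for $n\eps^3\to0$.} Bounded functions are dense in $H$, and $\nu$ is continuous. So for each $\eta>0$ there is a bounded $h\in H$ with $\nu(h_\perp)>1$ and $\|h\|<1/\sigma_2+\eta$. For the density $f_0(1+\eps h)$, Lemma~\ref{lem:alt} applies with $\theta=\eps$ and $\tau=0$. Under this density, $T_n\ge\eps$ with probability tending to one. Now \eqref{eq:LR} with $m=s=0$ and \eqref{eq:com} give
\begin{equation}\label{eq:low}
P_0(T_n\ge\eps)\ge\exp\{-(\|h\|^2+o(1))n\eps^2/2\}.
\end{equation}
Let $\eta\downarrow0$.

\emph{Lower bound for $\gamma=n\eps^3\to\infty$.} Choose a bounded $h\in H$ with $\nu(h_\perp+h_2e_2)>1$ and $\|h\|<1/\sigma_1+\eta$. After a change of sign, we may assume $h_2\ge0$. Put $\delta=\eps\gamma^{-1/5}$. Draw $X_1$ from $F_0$ conditioned on $(\delta,2\delta]$, and independently draw $X_2,\dots,X_n$ from $f_0(1+\eps h)$.

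The contributions of $X_1$ to $\Pn u^2/\eps$, $\Pn u^3$ and $\eps\Pn u^4$ are at most $\gamma^{-3/5}$, $\gamma^{-2/5}$ and $\gamma^{-1/5}$. Its contributions to $\Pn u/\eps$ and $F_n/\eps$ are smaller than the first of these. Also, $X_{(1)}/\eps\to0$. By Lemma~\ref{lem:alt}(i) for $X_2,\dots,X_n$, the limit \eqref{eq:Tlim} holds in probability with $v=h$ and $c=0$. So $T_n/\eps\to\nu(h_\perp+h_2e_2)>1$.

The conditioning of $X_1$ adds
\[
-\log\big(F_0(2\delta)-F_0(\delta)\big)\le C/\delta=C\gamma^{-4/5}n\eps^2=o(n\eps^2)
\]
to the log-likelihood ratio with respect to $P_0$. Thus \eqref{eq:com} again gives \eqref{eq:low}.

\emph{Upper bound for $n\eps^3\to\infty$.} We first confine the MLE to a compact set. By Lemma~\ref{lem:mle}, $\sum Y_i^{-1}=n$ and $\sum Y_i^{-2}=3n$. The indices with $Y_i\le2$ contribute at least $n/2$ to the first sum. By the Cauchy--Schwarz inequality, there are at least $n/12$ of them. If $\|F_n-F_0\|_\infty\le1/48$, it follows that
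\[
F_0(\hat\mu+2\hat\lambda)-F_0(\hat\mu)\ge1/24 .
\]
Then $\hat\lambda\ge1/(48\|f_0\|_\infty)$ and $\hat\mu>-2\hat\lambda$. Next, $\int f_0^{3/4}<\infty$, so by Markov's inequality $\prod f_0(X_i)\ge e^{-Cn}$ outside an event of exponentially small probability. Since the maximal likelihood is at most $(\|f_0\|_\infty/\hat\lambda)^n$, this bounds $\hat\lambda$ from above. Finally, $\hat\mu<X_{(1)}\le1$ except with probability $(1-F_0(1))^n$. Hence there are a compact set $\Theta\subset\mathbb R\times(0,\infty)$ and $c_0>0$ with $P_0((\hat\mu,\hat\lambda)\notin\Theta)\le Ce^{-c_0n}$.

Suppose that $(\hat\mu,\hat\lambda)\in\Theta$, and round both coordinates down to multiples $\mu',\lambda'$ of $1/n$. There are $O(n^2)$ possible pairs $(\mu',\lambda')$. Since $\lambda'A_1(\mu')\le\hat\lambda A_1(\hat\mu)$,
\[
\sum_i\log\frac{f(X_i;\hat\lambda,\hat\mu)}{f(X_i;\lambda',\mu')}
\le\frac n2\log\frac{\hat\lambda}{\lambda'}+\frac32\sum_i\log\Big(1+\frac{\hat\mu-\mu'}{X_i-\hat\mu}\Big)
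\le\frac1{2\lambda'}+\frac3{2\hat\lambda}\le C .
\]
By the definition of the MLE, it follows that $\prod f_0(X_i)\le C\prod f(X_i;\lambda',\mu')$.

The sample $Z_i=(X_i-\mu')/\lambda'$ has the same value of $T_n$, and its MLE is within $C/n$ of $(0,1)$. By \eqref{eq:lip}, it also satisfies $n^{-1}\sum Z_i^{-1}=\lambda'A_1(\mu')=1+O(1/n)$. For each fixed pair $(\mu',\lambda')$, we change the measure to the L\'evy law with these parameters, under which the $Z_i$ are a sample from $F_0$. Summing over the pairs gives
\[
P_0(T_n\ge\eps)\le Ce^{-c_0n}+Cn^2P_0\big(T_n\ge\eps,\ |\hat\mu|+|\hat\lambda-1|+|\Pn e_1|\le C/n\big).
\]

Take $\rho<1/\sigma_1$ in Lemma~\ref{lem:md}, and suppose that the last event meets $E_n$ for infinitely many $n$. Since $1/n=o(\eps)$, the limit $v$ provided by that lemma has $v_1=0$. Lemma~\ref{lem:det}(i) with $m=s=0$ then gives $T_n/\eps\to\nu(v)\le\rho\sigma_1<1$ along a subsequence, which is a contradiction. So the event is eventually contained in $E_n^c$. As $\log n=o(n\eps^2)$ and $n\eps^2=o(n)$, the bound follows from \eqref{eq:small} on letting $\rho\uparrow1/\sigma_1$.
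\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
By \eqref{eq:scores},
\begin{equation}\label{eq:proj}
\inf\big\{\|h-m\ell_\mu-s\ell_\lambda\|:\ m<1/(2\tau),\ s\in\mathbb R\big\}=\|h^{[\tau]}\| .
\end{equation}
Fix such $m$ and $s$. The L\'evy law with location $m\theta$ and scale $1+s\theta$ belongs to the null hypothesis. By \eqref{eq:LR} and \eqref{eq:com}, every test with power at least $\beta$ has level at least
\[
\exp\{-(\|h-m\ell_\mu-s\ell_\lambda\|^2+o(1))n\theta^2/2\}.
\]
By \eqref{eq:proj}, the upper limit in (i) is at most $\|h^{[\tau]}\|^2$. The matching lower limit follows from (ii), which we prove next.

Let $\Pi_r$ be the conditional expectation under $F_0$ given the partition $I_1,\dots,I_r$. As $r\to\infty$, $\Pi_r$ tends strongly to the identity. Hence $\|\Pi_rv\|\ge(1-\eta_r)\|v\|$ on the finite-dimensional span of $h,e_1,e_2$, where $\eta_r\to0$ depends only on $h$.

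Fix $r$ and work under $P_\theta$. With probability tending to one, both $\|F_n-F_0\|_\infty$ and the value at $(0,1)$ of the expression minimized in $Q_{n,r}$ are at most $C\theta$. Consider any admissible $(\mu,\lambda)$ with a value at most $C\theta$, and put $x_j=F_0^{-1}(j/r)$. Then $|F_n(\mu+\lambda x_j)-j/r|\le C\theta$, so $\mu+\lambda x_j=x_j+O(\theta)$ for $j=1,2$. Thus $\mu=m\theta$ and $\lambda=1+s\theta$ with bounded $m,s$, and $m<X_{(1)}/\theta$. Lemma~\ref{lem:alt}(i), Lemma~\ref{lem:det}(i) and \eqref{eq:proj} now give
\[
Q_{n,r}/\theta\ge\inf_{m<1/(2\tau),\,s}\|\Pi_r(h-m\ell_\mu-s\ell_\lambda)\|-o_P(1)\ge(1-\eta_r)\|h^{[\tau]}\|-o_P(1).
\]
There is nothing to prove if $h^{[\tau]}=0$. Otherwise, let $0<\rho<(1-\eta_r)\|h^{[\tau]}\|$. The critical value that gives power $\beta$ eventually exceeds $\rho\theta$.

Under $P_0$, the pair $(0,1)$ is admissible. So $Q_{n,r}\le\theta\|v^{(n)}\|$, with $v^{(n)}$ as in \eqref{eq:chi} for $\eps=\theta$. By invariance and \eqref{eq:chi}, $\liminf\theta^{-2}c_n(Q_r,\theta)\ge\rho^2$. This proves (ii).

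For (iii), the divergence is infinite if $\mu>0$, and it is $O(\theta^2)$ at $(0,1)$. By Pinsker's inequality, a L\'evy law with divergence $O(\theta^2)$ has its df within $O(\theta)$ of $G_\theta$, and hence of $F_0$. Comparing two quantiles shows that $\mu=m\theta$ and $\lambda=1+s\theta$ with bounded $m\le0$ and $s$. For $m\le0$, the expansion \eqref{eq:taylor} holds for all $x>0$. Integrating it against $g(\cdot;\theta)$ shows that the divergence is
\[
\theta^2\|h-m\ell_\mu-s\ell_\lambda\|^2/2+o(\theta^2),
\]
uniformly in such $m,s$. It remains to apply \eqref{eq:proj} with $\tau=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slopes}]
By Lemma~\ref{lem:alt}(i), the critical value that gives power $\beta$ is $(\nu(h^{[\tau]})+o(1))\theta$. Also, $n\theta^3\to0$ implies $\tau=0$. If $\nu(h^{[\tau]})>0$, then \eqref{eq:slopes} follows from Theorem~\ref{thm:tail}. If $\nu(h^{[\tau]})=0$, apply that theorem with $\eps=\eta\theta$ and let $\eta\downarrow0$.

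Now take any sequence $\theta_j\to0$. Choose increasing $n_j\ge e^{j/\theta_j}$ so that $\theta_j^{-2}c_{n_j}(T,\theta_j)$ is within $1/j$ of $\theta_j^{-2}c_T^+(\theta_j)$, or exceeds $j$ if the latter is infinite. Then \eqref{eq:slopes} applies with $\tau=\infty$ and gives the expansion of $c_T^+$. The same argument applies to $c_T^-$. Formula \eqref{eq:ceiling} follows from Theorem~\ref{thm:bound}(iii) and the definition of $\sigma_2$.

It remains to find the approximate slope. Under $P_0$, the triple $\sqrt n(F_n-F_0,\Pn e_1,\Pn e_2)$ converges weakly to a Gaussian triple $(W,\xi_1,\xi_2)$. The last three conditions of \eqref{eq:hyp} hold in probability with $\eps=n^{-1/2}$ and $c=\infty$. By Lemma~\ref{lem:det}(ii) and almost sure representation, $\sqrt n\,T_n$ converges in law to $N(\hat W)$, where
\[
\hat W=W-\xi_1D_{e_1}-\xi_2D_{e_2}
\]
is the usual limit process with estimated parameters \cite{Durbin}. The unit ball of its reproducing kernel space is $\{D_v:\|v\|\le1,\ v_1=v_2=0\}$. A continuous seminorm of a centred Gaussian element has tail $\exp\{-(1+o(1))t^2/(2\sigma^2)\}$, where $\sigma$ is its supremum on that ball \cite{MS}. Hence $a_T=\sigma_2^{-2}$.

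For fixed small $\theta$, put $a_j(\mu)=E_\theta(X-\mu)^{-j}$ for $\mu\le0$. As in Lemma~\ref{lem:mle}, the ratio $a_2/a_1^2$ is continuous and increases strictly from $1$. Let $\mu(\theta)$ be the point at which it equals $3$, and let $\mu(\theta)=0$ if there is no such point. The law of large numbers for $S(\mu)$, Lemma~\ref{lem:mle} and $X_{(1)}\to0$ give $\hat\mu\to\mu(\theta)$ almost surely. Then \eqref{eq:lip} gives $\hat\lambda\to\lambda(\theta)=1/a_1(\mu(\theta))$. By continuity of $\Phi$,
\[
T_n\to b_T(\theta)=\Phi\big(G_\theta(\mu(\theta)+\lambda(\theta)\,\cdot)\big).
\]
For any $\theta_j\to0$, choose increasing $n_j\ge e^{j/\theta_j}$ with $P_{\theta_j}(|T_{n_j}-b_T(\theta_j)|>\theta_j/j)<1/j$. Lemma~\ref{lem:alt}(i) gives $b_T(\theta_j)/\theta_j\to\nu(h^{[\infty]})$, which proves the expansion of $c_T^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Under $P_\theta$ we have $\|F_n-G_\theta\|_\infty=o_P(\theta)$. So $T_n=b\theta+o_P(\theta)$, and the critical value is $b\theta+o(\theta)$.

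Fix $\eta>0$, put $\theta'=(1+\eta)\theta$, and let $\tilde G$ be $G_{\theta'}$ conditioned on $(\sqrt\theta,\infty)$. For every $j$,
\[
\int_0^{\sqrt\theta}(1+u)^jg(x;\theta')\,dx=o(\theta^2).
\]
For a sample from $\tilde G$ we therefore have $\|F_n-G_{\theta'}\|_\infty=o_P(\theta)$. Hence $T_n=b\theta'+o_P(\theta)$, and the test rejects with probability tending to one.

The same estimate shows that \eqref{eq:lln} holds under $\tilde G$, with $\theta'$ in place of $\theta$ and the density of $\tilde G$ in place of $g$. Since now $X_{(1)}/\theta\to\infty$, the expansion \eqref{eq:taylor} applies to all observations for every fixed $m$ and $s$. Thus \eqref{eq:LR} holds with the same replacements and no restriction on $m$. Choose $m,s$ so that $z=h-h_\perp$. By \eqref{eq:com},
\[
\limsup\theta^{-2}c_n(T,\theta)\le(1+\eta)^2\|h_\perp\|^2 .
\]
Let $\eta\downarrow0$. The bound on $c_T^+$ follows by choosing $n_j$ as in the preceding proof.
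\end{proof}

\end{document}
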